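# Quantum Advantage and Undecidability in Secure Non-Interactive Source Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure non-interactive source simulation, two agents turn independent samples of a finite source $P_{X,Y}$ into a sample of a finite target $Q_{U,V}$, without communication and with vanishing error. Neither agent may learn more about the other's output than its own output reveals. We compare agents who have unlimited common randomness with agents who share a finite-dimensional pure state of their choice. Call a distribution nontrivial if its two variables remain dependent given their common part. We show that every nontrivial source yields some target with entanglement but not classically, and that every nontrivial target is obtained in this way from some source. With entanglement, the doubly symmetric binary target of correlation $\lambda\in(0,1)$ is feasible exactly when $\lambda$ is a product of singular values of the source. In contrast, feasibility from a given rational source is undecidable when the target is fixed to be oblivious transfer, or any nontrivial rational pair of bits with a biased marginal. The classical problem is known to be decidable.

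## I. Introduction

How one kind of correlation can be turned into another by local processing is a basic question in information theory and cryptography. In non-interactive source simulation (NISS), Alice and Bob observe sequences $X^d$ and $Y^d$, drawn IID from $P_{X,Y}$. Without communicating, they must output a pair whose law approaches $Q_{U,V}$ [2]–[4].

Salehi, Shirani and Pradhan [1] asked when entanglement helps in this task. They compared one Bell pair with one common random bit, found no advantage for binary outputs, and gave a ternary example with an advantage. Such a comparison has to ration the classical resource, because enough common bits simulate every target. It therefore leaves open whether entanglement can process a source in ways that no amount of common randomness can.

This question has a precise form in *secure* NISS (SNISS), introduced by Khorasgani, Maji and Nguyen [5] and by Agarwal et al. [6]. Here each agent's view must be reproducible from its output, so common randomness can be given away without making the problem trivial. Prior work settles the main classical questions. On *feasibility*, the singular values of the target must be products of those of the source [6], and the sources that yield binary symmetric or erasure targets are characterized in [7]. On *decidability*, Bhushan, Misra, Narayanan and Prabhakaran [8] gave an algorithm for every source and target.

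On the quantum side, pure entanglement alone cannot produce nontrivial private correlations [9]. The closest work to ours is that of Gold, Hagen, Alabi and Chitambar [10]. They define secure non-interactive reductions between quantum states and compute the privacy error for classical targets by a semidefinite program.

We combine this type of security requirement with the resources of [1]: an unlimited classical source together with a pure entangled state, which we allow to be of any finite dimension. All alphabets are finite. Our contributions are the following.

- We determine all sources that yield the doubly symmetric binary target with entanglement. The spectral condition is sufficient as well as necessary. (Theorem 1)
- We prove a quantum advantage over unlimited common randomness for every nontrivial source, with a suitable target, and for every nontrivial target, with a suitable source. (Theorems 2 and 3)
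- We prove that entanglement-assisted feasibility from a given rational source is undecidable for a class of fixed targets that includes oblivious transfer. For nontrivial rational targets with one binary output, we determine exactly which are decidable. (Theorem 4 and Corollary 2)

Thus entanglement, though useless by itself for this task, changes which sources can be securely converted into which, and turns a decidable problem into an undecidable one.

Several ingredients are borrowed. The observables in Theorem 1 are Tsirelson's [11]. The sources in Section IV adapt long-code tables [12]. Their use was suggested by the work of Atserias et al. [13] on quantum graph isomorphism. Undecidability rests on $\mathrm{MIP}^*=\mathrm{RE}$ [14].

## II. Preliminaries

### A. Problem Formulation

All marginals have full support. For a source $P=P_{X,Y}$, let $(Th)(x)=\mathbb E[h(Y)\mid X=x]$. Its adjoint $T^*$ is the conditional expectation given $Y$. The same symbols denote their tensor powers, which act entrywise on matrix-valued functions of $d$ samples. For such a function, let $\|M\|_{\rm tr}=\mathbb E\operatorname{tr}|M|$.

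**Definition 1 (EA-SNISS).** A *scheme* consists of a blocklength $d$, a finite-dimensional pure state, and POVMs $(E_u(x^d))_{u\in\mathcal U}$ for Alice and $(F_v(y^d)^\top)_{v\in\mathcal V}$ for Bob. Write the state in Schmidt form $\sum_j\sqrt{\rho_{jj}}\,|jj\rangle$, where $\rho$ is diagonal and positive definite, and let $\xi=\rho^{1/2}$.

The scheme has error at most $\epsilon$ for $Q=Q_{U,V}$ if there are positive semidefinite functions $\alpha_u(x^d)$ and $\beta_v(y^d)$, with $\mathbb E\operatorname{tr}\alpha_u=\mathbb E\operatorname{tr}\beta_v=1$, such that

$$\sum_{u,v}\big|\mathbb E\operatorname{tr}(E_u\xi F_v\xi)-Q(u,v)\big|\le\epsilon,\tag{1}$$

$$\sum_v\Big\|\xi(TF_v)\xi-\sum_uQ(u,v)\alpha_u\Big\|_{\rm tr}\le\epsilon,\tag{2}$$

$$\sum_u\Big\|\xi(T^*E_u)\xi-\sum_vQ(u,v)\beta_v\Big\|_{\rm tr}\le\epsilon.\tag{3}$$

We write $Q\in\mathcal S_{EA}(P)$ if there are schemes with error tending to zero. A scheme with error zero is *perfect*.

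Condition (1) is correctness. In (2), $\xi(TF_v)\xi$ describes Alice's samples and unmeasured quantum system jointly with Bob's output $v$. The condition says that she could have prepared this view, as $\alpha_u$, from an ideal output $u$. Condition (3) says the same for Bob. The state is required to be pure because a mixed state could simply be a sample of $Q$.

**Definition 2 (CR-SNISS).** The set $\mathcal S_{CR}(P)$ is defined in the same way, with all $E_u$ and $F_v$ diagonal.

This is the classical problem of [5], [6], with private coins and an arbitrary finite common random variable. Clearly $\mathcal S_{CR}(P)\subseteq\mathcal S_{EA}(P)$.

Two distributions recur. The doubly symmetric binary source $\mathrm{DSBS}(\lambda)$ is a pair of uniform signs with correlation $\lambda$. In random oblivious transfer (OT), Alice has independent uniform signs $(w_1,w_2)$, and Bob has $(c,w_c)$ for a uniform $c\in\{1,2\}$.

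### B. Spectral Expansion

Let $\Lambda(P)$ be the set of singular values of $T$ in $(0,1)$, and let $\Sigma(P)$ be the set of their nonempty finite products, with repetition allowed. Put $\mathcal H_\lambda(P)=\ker(TT^*-\lambda^2)$. A *$\lambda$-pair* is a pair of real unit vectors $(f,g)$ with $Tg=\lambda f$ and $T^*f=\lambda g$. Both have mean zero when $\lambda<1$.

The space $\mathcal H_1(P)$ consists of the functions of the *common part*, that is, the connected component of the support graph containing $(X,Y)$. We call $P$ *connected* if there is one component. We call it *nontrivial* if $\Lambda(P)\neq\emptyset$, or equivalently, if $X$ and $Y$ are dependent given the common part.

A number $\lambda\in(0,1)$ is *primitive* for $P$ if $P$ is connected and $\lambda$ is not a product of two or more elements of $\Lambda(P)$. Expanding in a product eigenbasis then gives

$$\mathcal H_\lambda(P^{\otimes d})=\Big\{\sum_{k=1}^dh_k(x_k):h_k\in\mathcal H_\lambda(P)\Big\}.\tag{4}$$

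A *tracial algebra* $(\mathcal M,\tau)$ is a finite direct sum of matrix algebras, where $\tau$ is a positive combination of the block traces with $\tau(I)=1$. For an $\mathcal M$-valued function, let $\|M\|_p=(\mathbb E\,\tau|M|^p)^{1/p}$.

**Proposition 1.** Consider projective measurements on a maximally entangled state, and let $\tau$ be the normalized trace. Suppose that for all $u,v$,

$$\Big\|TF_v-\sum_uQ(v|u)E_u\Big\|_2\le\eta,\qquad\Big\|T^*E_u-\sum_vQ(u|v)F_v\Big\|_2\le\eta,$$

and that $\mathbb E\tau(E_u)$ and $\mathbb E\tau(F_v)$ are within $\eta$ of $Q_U(u)$ and $Q_V(v)$. Then the error is $O(\eta)$, with a constant depending only on $|\mathcal U|$ and $|\mathcal V|$.

*Proof.* Let $D$ be the local dimension. Take $\alpha_u=E_u/\mathbb E\operatorname{tr}E_u$, or any admissible function if $E_u\equiv0$. Then $\|Q_U(u)\alpha_u-E_u/D\|_{\rm tr}\le\eta$. Since $\|M/D\|_{\rm tr}\le\|M\|_2$, this gives (2), and (3) is symmetric. For (1), projectivity gives $\mathbb E\tau(E_u\,TF_v)=Q(v|u)\,\mathbb E\tau(E_u)+O(\eta)$. ∎

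In the other direction, security forces the agents' observables to be close to matrix-valued singular functions, whatever state is shared.

**Proposition 2.** Let $Q\in\mathcal S_{EA}(P)$, and let $(f,g)$ be a $\lambda$-pair of $Q$ with $0<\lambda<1$. Along any sequence of schemes with vanishing error, there are tracial algebras $\mathcal M$ and Hermitian $\mathcal M$-valued functions $A(x^d),B(y^d)$ such that:

1. $\min f\le A\le\max f$ and $\min g\le B\le\max g$.
2. $\mathbb E\tau(A^p)\to\mathbb Ef^p$ and $\mathbb E\tau(B^p)\to\mathbb Eg^p$ for every $p\in\mathbb N$.
3. If $L$ is the orthogonal projection of $A$ onto $\mathcal H_\lambda(P^{\otimes d})\otimes\mathcal M$ and $L'=T^*L/\lambda$, then $\|A-L\|_2\to0$ and $\|B-L'\|_2\to0$.

For classical schemes, $\mathcal M$ can be taken commutative. For a perfect scheme, the limits are equalities.

The proof is in Appendix A. Since $\|L\|_2\to1$, the spectral criterion of [6] survives arbitrary entanglement.

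**Corollary 1.** If $Q\in\mathcal S_{EA}(P)$, then $\Lambda(Q)\subseteq\Sigma(P)$.

In particular, trivial sources yield only trivial targets. A trivial target is classically feasible from any source, by sharing its common part. So a quantum advantage requires both the source and the target to be nontrivial.

For classical impossibility we use a weak form of the junta phenomenon of [7], [8]. It is proved in Appendix B.

**Proposition 3.** Let $Q\in\mathcal S_{CR}(P)$, and let $\lambda\in\Lambda(Q)$ be primitive for $P$. Then $P$ has a $\lambda$-pair $(\phi,\psi)$ in which $\phi$ takes at most $|\mathcal U|$ values and $\psi$ takes at most $|\mathcal V|$ values.

## III. Scenarios with Symmetric Targets

### A. Uniform Binary Outputs

We start with one Bell pair and binary outputs.

**Example 1.** Let the source be OT and the target be $\mathrm{DSBS}(1/\sqrt2)$.

*EA-SNISS scenario.* Let $\sigma_1,\sigma_2$ be the Pauli $Z$ and $X$ matrices. The agents measure the CHSH observables

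$$W=(w_1\sigma_1+w_2\sigma_2)/\sqrt2,\qquad W'=w_c\sigma_c.$$

Then $TW'=W/\sqrt2$ and $T^*W=W'/\sqrt2$. Proposition 1 applies with $\eta=0$ to $E_u=(I+uW)/2$ and $F_v=(I+vW')/2$. The scheme is perfect.

*CR-SNISS scenario.* OT is connected and $\Lambda(\mathrm{OT})=\{1/\sqrt2\}$. The corresponding pairs are $\phi=a_1w_1+a_2w_2$ and $\psi=\sqrt2\,a_cw_c$, with $a_1^2+a_2^2=1$. If $a_1a_2\ne0$, then $\phi$ takes at least three values. Otherwise $\psi$ does. By Proposition 3, the target is infeasible with any number of samples and common bits.

The same idea works for every source.

**Theorem 1.** For every finite source $P$ and every $\lambda\in(0,1)$,

$$\mathrm{DSBS}(\lambda)\in\mathcal S_{EA}(P)\iff\lambda\in\Sigma(P).$$

In that case, $O(n)$ samples and $n$ Bell pairs give error $O(n^{-1/2})$, with constants depending on $P$ and $\lambda$.

*Proof.* Necessity is Corollary 1. For sufficiency, group the samples into blocks of fixed length, so that each block $(x_k,y_k)$ has a $\lambda$-pair $(\phi,\psi)$. On $n$ qubits, let

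$$\Gamma_k=\sigma_1^{\otimes(k-1)}\otimes\sigma_2\otimes I^{\otimes(n-k)},\qquad S=\frac1{\sqrt n}\sum_{k=1}^n\phi(x_k)\Gamma_k,\qquad r=\Big(\frac1n\sum_{k=1}^n\phi(x_k)^2\Big)^{1/2}.$$

The $\Gamma_k$ are traceless and anticommute, so $S^2=r^2I$. Hence $S=rW$ for a traceless Hermitian unitary $W$, where we take $W=\Gamma_1$ if $r=0$. Define $S'$ and $W'$ from $\psi$ in the same way. We have

$$\|W-S\|_2^2=\mathbb E(1-r)^2\le\mathbb E(1-r^2)^2=\operatorname{Var}(\phi^2)/n,\tag{5}$$

and similarly for $W'$. Moreover, $TS'=\lambda S$ and $T^*S=\lambda S'$. Proposition 1 therefore applies to $(I+uW)/2$ and $(I+vW')/2$ with $\eta=O(n^{-1/2})$. ∎

Classically, vanishing error for a DSBS target implies a perfect scheme [7], [8]. This fails with entanglement. Take a binary source with $\Lambda(P)=\{\lambda\}$ and $X$ biased, so that $\mathbb E\phi^3\ne0$. A perfect scheme for $\mathrm{DSBS}(\lambda)$ would give, by Proposition 2 and (4), $A=\sum_k\phi(x_k)\gamma_k$ with $A^2=I$. Then $0=\mathbb E[\phi(X_k)A^2]=(\mathbb E\phi^3)\gamma_k^2$ for every $k$, so $A=0$, a contradiction.

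### B. Arbitrary Marginals

For a distribution $\pi$ on a finite set, let

$$Q^{\pi,\theta}(u,v)=\theta\,\pi(u)\mathbf 1(u=v)+(1-\theta)\pi(u)\pi(v).$$

**Theorem 2.** Let $P$ be a nontrivial finite source, let $\lambda\in\Sigma(P)$, and put $\theta=\lambda^2$. Then $Q^{\pi,\theta}\in\mathcal S_{EA}(P)$ for every $\pi$. If $\pi=(q,1-q)$ and $q>0$ is small enough in terms of $P$ and $\lambda$, then $Q^{\pi,\theta}\notin\mathcal S_{CR}(P)$. Consequently, a finite source satisfies $\mathcal S_{CR}(P)\ne\mathcal S_{EA}(P)$ if and only if it is nontrivial.

*Proof.* *EA-SNISS scenario.* Keep the notation of Theorem 1, with $n=2^\ell$. This time $W$ is used to rotate a fixed measurement.

Label the qubits by the elements $k\in\mathbb F_2^\ell$. Choose $h:\mathbb F_2^\ell\to\mathcal U$ so that $\pi_n(u)=|h^{-1}(u)|/n$ is within $1/n$ of $\pi(u)$. Let $\Pi_u$ project onto the basis vectors $z\in\{0,1\}^n$ with $h(\sum_kz_kk)=u$. Up to sign, $\Gamma_k$ flips bit $k$, which adds $k$ to this sum. Therefore

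$$\frac1n\sum_k\Gamma_k\Pi_u\Gamma_k=\pi_n(u)I,\qquad\tau(\Pi_u)=\pi_n(u).$$

Take $E_u=W\Pi_uW$ and $F_v=W'\Pi_vW'$. Then

$$r^2E_u=S\Pi_uS=\pi_n(u)I+\frac1n\sum_k(\phi(x_k)^2-1)\Gamma_k\Pi_u\Gamma_k+H_u,$$

where $H_u=\frac1n\sum_{k\ne l}\phi(x_k)\phi(x_l)\Gamma_k\Pi_u\Gamma_l$. The middle term is an average of bounded independent centered terms, so its 2-norm is $O(n^{-1/2})$.

By (5), up to errors of that order, $E_u=\pi(u)I+H_u$. Likewise $F_v=\pi(v)I+H'_v$, with $H'_v$ defined from $\psi$. Since $TH'_v=\theta H_v$, we obtain

$$\|TF_v-\theta E_v-(1-\theta)\pi(v)I\|_2=O(n^{-1/2}).$$

The symmetric estimate also holds, and Proposition 1 applies.

*CR-SNISS scenario.* The binary target has the $\theta$-pair $f=g=(\mathbf 1(u=1)-q)/\sqrt{q(1-q)}$. Suppose it is classically feasible. Proposition 2 gives real random variables $A$ and $L$, depending on $X^d$ and on an independent variable $Z$ that indexes the commutative algebra.

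Let $\mathcal G$ consist of $Z$ and the common parts of all samples. A product eigenfunction with singular value $\theta$ has at least one, and at most $\log\theta/\log\max\Lambda(P)$, factors outside $\mathcal H_1(P)$. Given $\mathcal G$, the variable $L$ is therefore a centered polynomial of bounded degree in independent finite variables. For such polynomials, hypercontractivity [16, Ch. 10] gives

$$\mathbb E[L^2\mid\mathcal G]^{1/2}\le C\,\mathbb E[\,|L|\mid\mathcal G],$$

where $C$ depends only on $P$ and $\theta$.

Put $s=\sqrt{q/(1-q)}$. Since $L\ge-s-|A-L|$ and $L$ is conditionally centered,

$$\mathbb E[\,|L|\mid\mathcal G]\le2s+2\,\mathbb E[\,|A-L|\mid\mathcal G].$$

Taking 2-norms and passing to the limit gives $1\le2Cs$. This is false for small $q$. ∎

## IV. Scenarios with General Targets

### A. Sources from Constraint Systems

A *constraint system* has finitely many variables, each with a finite range, and *contexts* $i\in[m]$. Context $i$ has a set $J_i$ of variables and a nonempty set $\Omega_i$ of allowed assignments to $J_i$. A family $(\gamma_{i,a})_{i\in[m],\,a\in\Omega_i}$ in a vector space is *consistent* if

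$$\sum_{a\in\Omega_i:\ a\text{ extends }c}\gamma_{i,a}=\sum_{b\in\Omega_j:\ b\text{ extends }c}\gamma_{j,b}\tag{6}$$

for all $i,j$ and all assignments $c$ to $J_i\cap J_j$. For disjoint contexts, this equates the total sums. An *operator solution* is a consistent family of finite-dimensional projections $\Pi_{i,a}$ with $\sum_a\Pi_{i,a}=I$.

**Proposition 4.** Let $Q$ be connected and nontrivial, let $T_Q$ be its conditional expectation operator, and put $\lambda=\max\Lambda(Q)$. For every constraint system there is a source $P$ with the following properties.

1. Alice's symbol is $(i,\mathbf u)$, where $i$ is uniform and the table $\mathbf u=(u_a)_{a\in\Omega_i}$ is IID with law $Q_U$. Bob's marginal has the same form with $Q_V$.
2. The number $\lambda$ is primitive for $P$. The space $\mathcal H_\lambda(P)$ consists of the functions $h(i,\mathbf u)=\sum_a\phi_{i,a}(u_a)$, where $(\phi_{i,a})$ is a consistent family in $\mathcal H_\lambda(Q)$. For these, $(T^*h)(i,\mathbf v)=\sum_a(T_Q^*\phi_{i,a})(v_a)$.
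3. An operator solution gives a perfect scheme for $Q$ that uses one sample of $P$.

If $Q$ is rational, a rational such $P$ can be computed from the system.

The proof is in Appendix C.

### B. Quantum Advantage for Every Nontrivial Target

**Theorem 3.** For every nontrivial finite target $Q$, there is a finite source $P$ such that one sample of $P$ gives a perfect entanglement-assisted scheme for $Q$, while $Q\notin\mathcal S_{CR}(P)$.

*Proof.* Let $Q_c$ be the connected components of $Q$, with weights $q_c$, and let $\widetilde Q=\bigotimes_cQ_c$. This distribution is connected, and $\max\Lambda(\widetilde Q)=\max\Lambda(Q)=:\lambda$.

The Mermin–Peres magic square [17] has nine binary variables and six parity contexts, called lines. It has an operator solution but no satisfying assignment. Take $t=|\mathcal U|-1$ disjoint copies, and let a context consist of one line from each copy. Tensor products give an operator solution. Let $P$ be the source that Proposition 4 assigns to this system and $\widetilde Q$.

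*EA-SNISS scenario.* The agents simulate $\widetilde Q$ perfectly. They also measure $\sum_c\sqrt{q_c}|cc\rangle$ in the standard basis and output the coordinate it selects. For $u$ in component $c$, condition (2) holds with $|c\rangle\langle c|\otimes\mathbb E[\alpha_{\widetilde U}\mid\widetilde U_c=u]$. Condition (3) is symmetric.

*CR-SNISS scenario.* Suppose $Q\in\mathcal S_{CR}(P)$. Propositions 3 and 4 give a nonzero consistent family $(\phi_{i,a})$ such that $\sum_a\phi_{i,a}(u_a)$ takes at most $|\mathcal U|$ values. Choose a context with the largest number $s$ of nonzero terms. A sum of $s$ independent nonconstant variables takes at least $s+1$ values, so $1\le s\le t$.

Any $s$ distinct tuples can be told apart using at most $s-1$ coordinates. Hence there is a copy $l$ such that these $s$ assignments remain distinct when copy $l$ is deleted. Keep the lines in the other copies fixed, and let $i(\ell)$ be the context that uses line $\ell$ in copy $l$. Write its assignments as $(a',b)$, with $b$ the part in copy $l$.

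By consistency, $\sum_b\phi_{i(\ell),(a',b)}$ does not depend on $\ell$. It is nonzero for exactly $s$ choices of $a'$. Fix one of them. By the maximality of $s$, each line $\ell$ has exactly one assignment $b(\ell)$ with $\phi_{i(\ell),(a',b(\ell))}\ne0$. By (6), these assignments agree wherever two lines meet. They therefore satisfy the magic square, a contradiction. ∎

### C. Undecidability

**Theorem 4.** Fix a connected nontrivial target $Q$ with rational probabilities, and let $\lambda=\max\Lambda(Q)$. Assume one of the following.

- **(a)** The space $\mathcal H_\lambda(Q)$ is one-dimensional, and its $\lambda$-pair satisfies $\mathbb Ef^3\ne0$, or $\mathbb Eg^3\ne0$, or $\mathbb Ef^4\ne\mathbb Eg^4$.
- **(b)** The target $Q$ is OT.

Then an algorithm maps each Turing machine to a finite rational source $P$ with the following properties. If the machine halts, one sample of $P$ gives a perfect scheme for $Q$. If it does not halt, $Q\notin\mathcal S_{EA}(P)$. In particular, it is undecidable, given $P$, whether $Q\in\mathcal S_{EA}(P)$.

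The main step is a converse to Proposition 4(3) that allows arbitrarily many samples and vanishing error. It is proved in Appendix D.

**Proposition 5.** Let $Q$ be as in Theorem 4, and let $P$ come from a constraint system by Proposition 4. If $Q\in\mathcal S_{EA}(P)$, there is a sequence of tracial algebras with POVMs $(N_{i,a})_{a\in\Omega_i}$ that satisfy (6) up to $o(1)$ in 2-norm, and for which $\sum_a\tau(N_{i,a}^2)\to1$ for every $i$.

*Proof of Theorem 4.* We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ [14], [15, Thm. 3.2]. From a Turing machine one can compute a finite two-player game with these properties.

- If the machine halts, the game has a perfect strategy of the form $\tau(M^x_aM^y_b)$, with projective measurements in a matrix algebra. The measurements $M^x$ and $M^y$ commute whenever the question pair $(x,y)$ can be asked.
- Otherwise, every finite-dimensional quantum strategy wins with probability at most $1/2$.

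Take the questions as variables. For each pair that can be asked, take a context whose allowed assignments are the winning ones. If some context has no allowed assignment, the machine does not halt, and we output a product source, which suffices by Corollary 1. Otherwise we output the source of Proposition 4.

If the machine halts, the products $M^x_aM^y_b$ are projections that vanish on losing answers. They form an operator solution, and Proposition 4(3) applies.

Conversely, suppose $Q\in\mathcal S_{EA}(P)$, and take the POVMs of Proposition 5. For each question $x$, let $N^x$ be the marginal POVM of some context containing $x$. The probabilities $\tau(N^x_aN^y_b)$ are realized on a weighted direct sum of maximally entangled states. If $(x,y)$ has context $i$, then $N^x$ and $N^y$ are within $o(1)$ of the marginals of $N_i$. Traces of products of two positive elements are nonnegative, so the winning probability on this pair is at least $\sum_a\tau(N_{i,a}^2)-o(1)\to1$. Hence the machine halts. ∎

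**Corollary 2.** Fix a nontrivial rational target with $|\mathcal U|=2$, and write

$$Q(u,v)=Q_U(u)Q_V(v)\big(1+\lambda f(u)g(v)\big),$$

where $(f,g)$ is its $\lambda$-pair. If $f$ and $g$ take only the values $\pm1$, then $Q\in\mathcal S_{EA}(P)$ exactly when $\lambda\in\Sigma(P)$, which is decidable for rational $P$. Otherwise feasibility from a rational $P$ is undecidable. The second case includes binary erasure targets and pairs of bits with a biased marginal.

*Proof.* In the first case, $(f(U),g(V))$ is $\mathrm{DSBS}(\lambda)$, and Bob can draw $V$ locally given $g(V)$. This preserves (1)–(3), so Theorem 1 and Corollary 1 give the criterion. Only finitely many products of elements of $\Lambda(P)$ are at least $\lambda$. They are algebraic numbers and can be compared with $\lambda$ exactly.

In the second case, either $\mathbb Ef^3\ne0$, or $f$ is a uniform sign and $\mathbb Eg^4>1=\mathbb Ef^4$. Theorem 4(a) applies. ∎

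## V. Conclusion

Under a security requirement, entanglement gives an advantage in non-interactive source simulation that unlimited common randomness cannot match. The advantage occurs for every nontrivial source and for every nontrivial target. For nontrivial rational targets with one binary output, feasibility is either a spectral condition or undecidable. We have not classified all targets on larger alphabets, and we do not know whether the problem remains undecidable when the source is fixed and the target varies.

## References

[1] H. A. Salehi, F. Shirani, and S. S. Pradhan, "Quantum advantage in non-interactive source simulation," arXiv:2402.00242, 2024.

[2] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[3] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, 2016.

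[4] B. Ghazi, P. Kamath, and M. Sudan, "Decidability of non-interactive simulation of joint distributions," *FOCS*, 2016.

[5] H. A. Khorasgani, H. K. Maji, and H. H. Nguyen, "Secure non-interactive simulation: Feasibility and rate," *EUROCRYPT*, 2022.

[6] P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. M. Prabhakaran, and M. A. Rehan, "Secure non-interactive reduction and spectral analysis of correlations," *EUROCRYPT*, 2022.

[7] H. A. Khorasgani, H. K. Maji, and H. H. Nguyen, "Secure non-interactive simulation from arbitrary joint distributions," *TCC*, 2022.

[8] K. Bhushan, A. K. Misra, V. Narayanan, and M. Prabhakaran, "Secure non-interactive reducibility is decidable," *TCC*, 2022.

[9] L. Salvail, C. Schaffner, and M. Sotáková, "On the power of two-party quantum cryptography," *ASIACRYPT*, 2009.

[10] M. Gold, S. Hagen, D. Alabi, and E. Chitambar, "Quantum secure non-interactive reductions," arXiv:2609.38452, 2026.

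[11] B. S. Tsirelson, "Quantum analogues of the Bell inequalities. The case of two spatially separated domains," *J. Soviet Math.*, 1987.

[12] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability: Towards tight results," *SIAM J. Comput.*, 1998.

[13] A. Atserias, L. Mančinska, D. E. Roberson, R. Šámal, S. Severini, and A. Varvitsiotis, "Quantum and non-signalling graph isomorphisms," *J. Combin. Theory Ser. B*, 2019.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[15] K. Mastel and W. Slofstra, "Two prover perfect zero knowledge for MIP\*," arXiv:2404.00926, 2024.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] N. D. Mermin, "Simple unified form for the major no-hidden-variables theorems," *Phys. Rev. Lett.*, 1990.

[18] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.

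[19] W. Slofstra and T. Vidick, "Entanglement in non-local games and the hyperlinear profile of groups," *Ann. Henri Poincaré*, 2018.

[20] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

## Appendix A. Proof of Proposition 2

Let $A_0=\sum_uf(u)E_u$ and $B_0=\sum_vg(v)F_v$. Write $M\simeq M'$ if $\|M-M'\|_{\rm tr}\to0$, and let $\|M\|_{\rm HS}^2=\mathbb E\operatorname{tr}M^*M$. Every statement about Alice has a counterpart for Bob, proved from (3).

**Moments.** Summing (2) over $v$ with weights $1$ and $g(v)$ gives

$$\rho\simeq\sum_uQ_U(u)\alpha_u,\qquad\xi(TB_0)\xi\simeq\lambda\sum_uQ_U(u)f(u)\alpha_u.\tag{7}$$

Draw $U\sim Q_U$. Given $U=u$, draw $U'=u'$ with probability $\mathbb E\operatorname{tr}(E_{u'}\alpha_u)$. By (1) and (7), the law of $U'$ tends to $Q_U$, and

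$$\lambda\,\mathbb E[f(U)f(U')]=\mathbb E\operatorname{tr}(A_0\xi B_0\xi)+o(1)\to\lambda.$$

Hence $\mathbb E(f(U)-f(U'))^2\to0$. Kadison's inequality gives

$$(A_0-f(u))^2\le\sum_{u'}(f(u')-f(u))^2E_{u'}.$$

Thus $\|(A_0-f(u))\alpha_u^{1/2}\|_{\rm HS}\to0$, and $A_0\alpha_u\simeq f(u)\alpha_u$ by Cauchy–Schwarz. Iterating and taking adjoints,

$$A_0^p\rho\simeq\sum_uQ_U(u)f(u)^p\alpha_u\simeq\rho A_0^p.\tag{8}$$

In particular, $\mathbb E\operatorname{tr}(\rho A_0^p)\to\mathbb Ef^p$ and $[A_0,\rho]\simeq0$.

**Commutators.** The Powers–Størmer inequality [18] states that $\operatorname{tr}(\sqrt M-\sqrt{M'})^2\le\operatorname{tr}|M-M'|$ for positive semidefinite matrices. For fixed $s>0$, it gives

$$\|[e^{isA_0},\xi]\|_{\rm HS}^2\le\|[e^{isA_0},\rho]\|_{\rm tr}\le s\|[A_0,\rho]\|_{\rm tr}\to0.$$

Taylor expansion yields $\limsup\|[A_0,\xi]\|_{\rm HS}\le s\|f\|_\infty^2$. Since $s$ is arbitrary, $\|[A_0,\xi]\|_{\rm HS}\to0$. The same holds for $B_0$, and for $TB_0$ by convexity.

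Let $M=TB_0-\lambda A_0$, which is uniformly bounded. Since $\xi A_0\xi\simeq A_0\rho$, equations (7) and (8) give $\xi M\xi\simeq0$. Therefore

$$\mathbb E\operatorname{tr}(\rho M^2)=\mathbb E\operatorname{tr}(M\xi M\xi)+\tfrac12\|[M,\xi]\|_{\rm HS}^2\to0.\tag{9}$$

**Passing to a trace.** We use Connes' level-set argument, as in [19]. Let $r_1>\dots>r_n$ be the distinct eigenvalues of $\rho$, and put $r_{n+1}=0$. Let $\Pi_j$ be the spectral projection for eigenvalues at least $r_j$, and let $w_j=r_j-r_{j+1}$. Then $\rho=\sum_jw_j\Pi_j$.

Let $\mathcal M$ be the direct sum of the matrix algebras on the ranges of the $\Pi_j$, with block traces weighted by $w_j$. The map $\Theta(N)=\bigoplus_j\Pi_jN\Pi_j$ is positive and unital. For Hermitian $N$,

$$\tau(\Theta N)=\operatorname{tr}(\rho N),\qquad\tau\big((\Theta N)^2\big)\le\operatorname{tr}(\rho N^2).$$

Set $A=\Theta A_0$ and $B=\Theta B_0$. Part 1 follows. By (9) and its counterpart,

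$$\|TB-\lambda A\|_2\to0,\qquad\|T^*A-\lambda B\|_2\to0.\tag{10}$$

Next, Cauchy–Schwarz gives

$$\sum_jw_j\|[A_0,\Pi_j]\|_{\rm HS}^2=\mathbb E\sum_{k,l}|(A_0)_{kl}|^2|\rho_{kk}-\rho_{ll}|\le\|[A_0,\xi]\|_{\rm HS}\,\|A_0\xi+\xi A_0\|_{\rm HS}\to0.$$

The $j$th block of $\Theta(A_0^{p+1})-\Theta(A_0^p)A$ is $\Pi_jA_0^p[A_0,\Pi_j]\Pi_j$. By induction, $\|\Theta(A_0^p)-A^p\|_2\to0$. Together with (8), this proves part 2.

Finally, (10) gives $\|(TT^*-\lambda^2)A\|_2\to0$. For every $d$, the singular values of $T$ lie in $\{0,1\}\cup\Sigma(P)$, and this set has no positive accumulation point. The eigenvalues of $TT^*$ other than $\lambda^2$ are thus uniformly separated from $\lambda^2$. Hence $\|A-L\|_2\to0$, and (10) gives $\|B-L'\|_2\to0$.

For classical schemes, restrict $\mathcal M$ to its diagonal subalgebra. For a perfect scheme, use the constant sequence. ∎

## Appendix B. Proof of Proposition 3

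Apply Proposition 2, and view the commutative algebra as the functions of a finite random variable $Z$. Let $\chi_f$ and $\chi_g$ be the monic polynomials whose roots are the values of $f$ and $g$. Then

$$\mathbb E\big[(A-L)^2+(B-L')^2+\chi_f(A)^2+\chi_g(B)^2\big]\to0.$$

Since $A$ is bounded and $\mathbb EA^2\to1$, the event $\mathbb E[A^2\mid Z]\ge1/2$ has probability bounded away from zero. For each scheme, fix a value of $Z$ in this event so that the conditional version of the displayed expectation also tends to zero.

By (4), we now have $L=\sum_kh_k(X_k)$ with $h_k\in\mathcal H_\lambda(P)$. Its variance is bounded above and bounded away from zero. Every limit law of $L$ is supported on $f(\mathcal U)$, and every limit law of $L'$ is supported on $g(\mathcal V)$.

Reorder so that $h_1$ has the largest norm, and pass to a subsequence with $h_1\to h$. If $h=0$, Lindeberg's theorem gives a nondegenerate Gaussian limit for $L$ along a further subsequence, which is impossible. So $h\ne0$.

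By tightness, some limit law of $L$ is that of $h(X)+R$ with $R$ independent of $X$. Its support contains a translate of $h(\mathcal X)$, so $h$ takes at most $|\mathcal U|$ values. The same argument for $L'$ shows that $T^*h/\lambda$ takes at most $|\mathcal V|$ values. Normalizing gives the required pair. ∎

## Appendix C. Proof of Proposition 4

**Construction.** Start with a source $P_0$ that draws a uniform context $i$ and independent pairs $(u_a,v_a)\sim Q$ for $a\in\Omega_i$. It gives $(i,\mathbf u)$ to Alice and $(i,\mathbf v)$ to Bob. Let $T_0$ be its operator and $\mu$ be Alice's marginal.

For $i\ne j$, join $(i,\mathbf u)$ and $(j,\mathbf u')$ by an edge if there is a $\mathcal U$-valued function $\chi$ on assignments to $J_i\cap J_j$ such that

$$u_a=\chi(a|_{J_i\cap J_j}),\qquad u'_b=\chi(b|_{J_i\cap J_j})\qquad\text{for all }a\in\Omega_i,\ b\in\Omega_j.$$

Define $(\Delta h)(\omega)=\mu(\omega)^{-1}\sum_{\omega'\sim\omega}(h(\omega)-h(\omega'))$. This operator is positive semidefinite on $L^2(\mu)$. Its kernel consists of the functions that agree across every edge.

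For small $\delta>0$, $K=I-\delta\Delta$ is a Markov kernel reversible for $\mu$. Obtain $P$ by passing Alice's symbol through $K$. The marginals are unchanged, which proves part 1, and $T=KT_0$.

**The scheme.** Given an operator solution, use a maximally entangled state and

$$E_u(i,\mathbf u)=\sum_{a:u_a=u}\Pi_{i,a},\qquad F_v(i,\mathbf v)=\sum_{a:v_a=v}\Pi_{i,a}.$$

Their means are $Q_U(u)I$ and $Q_V(v)I$. Averaging each table entry gives

$$T_0F_v=\sum_uQ(v|u)E_u,\qquad T_0^*E_u=\sum_vQ(u|v)F_v.$$

By consistency, $E_u$ agrees across every edge, so $KE_u=E_u$. The same identities therefore hold for $T$. Proposition 1 gives part 3.

**The spectrum.** The operator $G_0=T_0T_0^*$ has eigenvalue $1$ on the functions of $i$. It has eigenvalue $\lambda^2$ on

$$\mathcal W=\Big\{\sum_a\phi_{i,a}(u_a):\phi_{i,a}\in\mathcal H_\lambda(Q)\Big\},$$

and all its other eigenvalues are below $\lambda^2$.

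Equal constant tables in different contexts are adjacent. So a function of $i$ lies in $\ker\Delta$ only if it is constant. A function in $\mathcal W$ lies in $\ker\Delta$ exactly when $(\phi_{i,a})$ is consistent. Indeed, the values $\chi(c)$ can be varied separately, so agreement across edges forces the two sides of (6) to differ by a constant function. Both sides have mean zero, so they are equal. The converse is immediate.

On $\mathbb R1\oplus(\mathcal W\cap\ker\Delta)$, the operator $K$ is the identity and $TT^*=KG_0K$ agrees with $G_0$. On the orthogonal complement, $KG_0K$ is a self-adjoint matrix polynomial in $\delta$. By Rellich's theorem [20, Ch. II], its eigenvalues $\theta_l(\delta)$ and unit eigenvectors $h_l(\delta)$ can be chosen real analytic. Differentiating,

$$\theta_l'(0)=-2\theta_l(0)\langle h_l(0),\Delta h_l(0)\rangle.$$

By the preceding paragraph, this is negative whenever $\theta_l(0)\in\{1,\lambda^2\}$. Hence, for $0<\delta\le\delta_0$ with $\delta_0$ small, the branches starting at $1$ lie in $(\lambda^2,1)$, and all other branches lie below $\lambda^2$. Thus $P$ is connected and $\mathcal H_\lambda(P)=\mathcal W\cap\ker\Delta$. The formula for $T^*h$ follows from $Kh=h$.

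If $\lambda^2$ is a product of two or more eigenvalues in $(0,1)$, every factor exceeds $\lambda^2$ and so belongs to a branch starting at $1$. On $[\delta_0/2,\delta_0]$ these branches are bounded away from $1$, so only finitely many products matter. Each product is analytic and equals $1$ at $\delta=0$. It therefore equals $\lambda^2$ at only finitely many points of the interval. Any other $\delta$ in the interval gives part 2.

For rational $Q$, enumerate the positive rationals $\delta$ until $K$ is stochastic and part 2 holds. These tests require only exact arithmetic with algebraic numbers, and the search terminates by the above. ∎

## Appendix D. Proof of Proposition 5

In case (a), let the index $e$ take only the value $1$, with $(f_1,g_1)=(f,g)$. In case (b), let $e\in\{1,2\}$, $f_e=w_e$ and $g_e=\sqrt2\,w_c\mathbf 1(c=e)$, and put $(f,g)=(f_1,g_1)$. In both cases the $f_e$ form an orthonormal basis of $\mathcal H_\lambda(Q)$, and the variables $f_e(U)$ are IID.

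Apply Proposition 2 to $(f,g)$. By (4) and Proposition 4, $L=\sum_kL_k(X_k)$ and $L'=\sum_kL'_k(Y_k)$, where

$$L_k(i,\mathbf u)=\sum_{a,e}f_e(u_a)\gamma^k_{i,a,e},\qquad L'_k(i,\mathbf v)=\sum_{a,e}g_e(v_a)\gamma^k_{i,a,e}.$$

The coefficients are Hermitian, and they are consistent for each fixed $k$ and $e$.

We treat all samples at once. Let $\gamma_{i,a,e}=\bigoplus_k\gamma^k_{i,a,e}$ in $\mathcal N=\mathcal M^{\oplus d}$, with the unnormalized trace $\operatorname{Tr}=\sum_k\tau$. Put

$$s_p=\frac1m\sum_{i,a,e}\operatorname{Tr}\gamma_{i,a,e}^p.$$

Then $s_2=\|L\|_2^2\to1$. All constants below may depend on the fixed source, but not on $d$ or $\mathcal M$.

**Step 1: convergence of moments.** Orthogonality gives $\mathbb EL^2\le\mathbb EA^2$ as operators. Hence

$$\sum_k\mathbb EL_k^2=\sum_k\mathbb E(L'_k)^2=\frac1m\sum_{k,i,a,e}(\gamma^k_{i,a,e})^2\le\|f\|_\infty^2I.$$

In particular, the coefficients, $L_k$ and $L'_k$ are uniformly bounded in operator norm.

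For independent centered Hermitian random matrices of norm at most one, the matrix Bernstein bound [21] states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_kM_k\Big)\le\operatorname{tr}\exp\Big(\sum_k\mathbb EM_k^2\Big).$$

Apply it in each block of $\mathcal M$ to fixed multiples of $\pm L_k$ and $\pm L'_k$. It follows that $\|L\|_p$ and $\|L'\|_p$ are bounded for each $p$. Hölder's inequality then upgrades the convergence in Proposition 2(3) to every finite $p$-norm. Thus

$$\mathbb E\tau(L^p)\to\mathbb Ef^p,\qquad\mathbb E\tau\big((L')^p\big)\to\mathbb Eg^p.\tag{11}$$

**Step 2: $\liminf s_p\ge1$ for some $p\in\{3,4\}$.** In case (a), independence gives $\mathbb E\tau(L^3)=s_3\,\mathbb Ef^3$ and $\mathbb E\tau((L')^3)=s_3\,\mathbb Eg^3$. If either third moment is nonzero, then $s_3\to1$ by (11).

For the remaining cases, expand the fourth moments of $L'$ and $L$, first over samples and then, conditionally on the context, over table entries. A term containing some sample or entry exactly once has mean zero. Terms pairing two different samples or entries depend only on second moments, which are the same for $L$ and $L'$. Subtracting and using (11),

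$$\mathbb Eg^4-\mathbb Ef^4+o(1)=\frac1m\sum_{i,a}\mathbb E\operatorname{Tr}\Big[\Big(\sum_eg_e(V)\gamma_{i,a,e}\Big)^4-\Big(\sum_ef_e(U)\gamma_{i,a,e}\Big)^4\Big].$$

In case (a), the right side is $(\mathbb Eg^4-\mathbb Ef^4)s_4$. So $s_4\to1$ when the fourth moments differ.

In case (b), the left side is $1+o(1)$. Writing $\gamma_e=\gamma_{i,a,e}$, each summand on the right equals

$$\operatorname{Tr}\big(\gamma_1^4+\gamma_2^4-4\gamma_1^2\gamma_2^2-2\gamma_1\gamma_2\gamma_1\gamma_2\big)\le\operatorname{Tr}(\gamma_1^4+\gamma_2^4),$$

because $|\operatorname{Tr}(\gamma_1\gamma_2\gamma_1\gamma_2)|\le\operatorname{Tr}(\gamma_1^2\gamma_2^2)$. Hence $\liminf s_4\ge1$.

**Step 3: the coefficients are close to contractions.** Write $M\approx M'$ if $\operatorname{Tr}|M-M'|^2\to0$. All elements compared below are bounded in operator norm and in this 2-norm. So $\approx$ respects sums and products, and changes the trace of a product of at least two factors by $o(1)$.

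Let $A_k(\omega)=\mathbb E[A\mid X_k=\omega]$. The functions $A_k-\mathbb EA-L_k$ are the mutually orthogonal degree-one parts of $A-L$. Therefore

$$\sum_k\|A_k-\mathbb EA-L_k\|_2^2\to0.$$

Every source symbol has a fixed positive probability. So for any two symbols $\omega,\omega'$,

$$\bigoplus_k\big(L_k(\omega)-L_k(\omega')\big)\approx\bigoplus_k\big(A_k(\omega)-A_k(\omega')\big).$$

The right side has operator norm at most $\max f-\min f$.

Fix a context $i$, and abbreviate $\gamma_\nu=\gamma_{i,a,e}$ for $\nu=(a,e)$. The values $f_e(u_a)$ can be chosen separately. Choose $\omega,\omega'$ in context $i$ so that one or two of these values switch between $\min f$ and $\max f$, in either direction, while the others stay fixed. It follows that $\gamma_\nu$, and $\gamma_\nu\pm\gamma_{\nu'}$ for $\nu\ne\nu'$, are each $\approx$ to a Hermitian contraction.

**Step 4: their squares are nearly orthogonal projections.** For $|y|\le1$ and $p\in\{3,4\}$,

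$$2(y^2-y^p)\ge y^2-y^4\ge(y^2-y^4)^2.$$

Apply this to the contractions approximating the $\gamma_\nu$. Since $\limsup(s_2-s_p)\le0$ by Step 2, in every context we get

$$\operatorname{Tr}(\gamma_\nu^2-\gamma_\nu^4)\to0,\qquad\gamma_\nu^4\approx\gamma_\nu^2.\tag{12}$$

In particular, $s_4\to1$. For $\nu\ne\nu'$, the element

$$\gamma_\nu^2+\gamma_{\nu'}^2=\tfrac12(\gamma_\nu+\gamma_{\nu'})^2+\tfrac12(\gamma_\nu-\gamma_{\nu'})^2$$

is $\approx$ to a Hermitian contraction. Multiplying by $\gamma_\nu^2$ and taking traces gives

$$\operatorname{Tr}(\gamma_\nu^2\gamma_{\nu'}^2)\le\operatorname{Tr}(\gamma_\nu^2-\gamma_\nu^4)+o(1)\to0.$$

Thus $\gamma_\nu\gamma_{\nu'}\approx0$.

**Step 5: the measurements.** Let $R_{i,a}=\sum_e\gamma_{i,a,e}^2$ and $R_i=\sum_aR_{i,a}$. By Step 4, $R_{i,a}R_{i,b}\approx\mathbf 1(a=b)R_{i,a}$, and for every $\Omega'\subseteq\Omega_i$,

$$\sum_{a\in\Omega'}R_{i,a}\approx\sum_e\Big(\sum_{a\in\Omega'}\gamma_{i,a,e}\Big)^2.$$

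The coefficients are consistent, so $(R_{i,a})$ satisfies (6) up to $\approx$. In particular, $R_i\approx R_1\approx R_1^2$ for all $i$.

Let $\Pi$ be the spectral projection of $R_1$ for $[1/2,\infty)$. Since $|\mathbf 1(y\ge1/2)-y|\le2|y^2-y|$, we have $\Pi\approx R_i$ for all $i$. Consequently,

$$\Pi R_{i,a}\Pi\approx R_{i,a},\qquad\operatorname{Tr}\Pi=\frac1m\sum_i\operatorname{Tr}R_i^2+o(1)=s_4+o(1)\to1.$$

Work in the tracial algebra $\Pi\mathcal N\Pi$, with $\tau=\operatorname{Tr}/\operatorname{Tr}\Pi$. Let $H_i$ be the function $y\mapsto\max(y,1)^{-1/2}$ applied to $\Pi R_i\Pi$ in this algebra. Then $H_i\approx\Pi$. The positive elements $H_iR_{i,a}H_i$ sum to at most $\Pi$, with remainder $\approx0$. Add the remainder to one of them to obtain a POVM $(N_{i,a})_a$ with $N_{i,a}\approx R_{i,a}$.

These POVMs satisfy (6) up to $o(1)$, and

$$\sum_a\operatorname{Tr}N_{i,a}^2=\operatorname{Tr}R_i^2+o(1)=\operatorname{Tr}\Pi+o(1).$$

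Dividing by $\operatorname{Tr}\Pi$ completes the proof. ∎
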